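# On the Reliability of Uncertainty Sampling in Pool-Based Active Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty sampling labels the pool point nearest to the current decision boundary, refits the classifier, and repeats. We determine how often it fails for well-specified, ridge-regularized logistic regression in a fixed dimension $d$, with $n$ labels, a random seed of size $s$, and a pool of size $N$. Averaged over the direction of the target, the failure probability is $\exp(-\Theta(\log n+s+n^3/N^2))$. When $s+n^3/N^2=o(\log n)$, it equals $n^{-(d-1)/2+o(1)}$, and so does the probability of returning nearly the opposite of the Bayes classifier. No consistent estimator computed from the same data improves this exponent. In the plane, the expected excess risk is then $n^{-1/2+o(1)}$, polynomially worse than under random labeling. We also study when a run can be stopped with confidence $1-\delta$. For $\delta$ polynomially small in $N$ and a seed of size $o(\log(1/\delta))$, the optimal stopping rule needs $N^{2/3+o(1)}$ labels, whereas $O(\log(1/\delta))$ random labels suffice.

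## 1 Introduction

Active learning reduces the cost of annotation by letting the learner choose which examples to label. Its most widely used method is uncertainty sampling (Lewis and Gale, 1994). After labeling a small random seed, the learner repeatedly queries the pool point on which its current model is least confident, and refits the model to all labels collected so far.

This paper considers two basic questions about that procedure. How likely is it to return a bad classifier after $n$ labels? And how many labels does it need before the data can certify that the classifier is good? We study both for a correctly specified logistic model in fixed dimension, so that neither misspecification nor high dimension can be the cause of a failure.

The questions are difficult because each query depends on the current fit, and each fit depends on all earlier queries. Mussmann and Liang (2018a) avoid this coupling by analyzing a two-stage variant with a polynomially large seed and a constant fraction of random queries. Their comparison with passive learning requires a failure probability of $o(1/n)$. In practice, seeds with one example per class are common, and Mussmann and Liang (2018b) argue that larger seeds matter. To our knowledge, neither the failure probability of the fully sequential algorithm nor the seed size needed to control it has been determined.

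We answer both questions in terms of the *exploration level*
$$\Gamma:=s+n^3/N^2 .$$
Our contributions are the following.

1. *The failure probability for all seed and pool sizes.* The logarithm of the inverse failure probability has order $\log n+\Gamma$. For $\Gamma=o(\log n)$, it is asymptotic to $\frac{d-1}{2}\log n$. Thus a larger pool can make the algorithm less reliable. With a fixed seed and a large pool, reaching failure probability $\delta$ takes $\delta^{-2/(d-1)+o(1)}$ labels.

2. *A separation from passive learning.* In dimension two, uncertainty sampling with a small seed and a large pool needs $\alpha^{-2+o(1)}$ labels to reach expected excess risk $\alpha$. Random labeling needs at most $\alpha^{-1+o(1)}$. A seed of order $\log n$ is necessary and sufficient to remove this gap.

3. *The cost of certification.* With a small seed and a large pool, the collected labels are hard to distinguish from fair coin flips, even after the fitted classifier has become accurate. This gives a lower bound for every valid stopping rule. An explicit rule matches it up to logarithmic factors when $\delta$ is polynomially small in $N$.

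### 1.1 Literature review

**Uncertainty sampling.** Mussmann and Liang (2018b) relate a streaming variant with growing regularization to stochastic gradient descent on a smoothed zero-one loss. Raj and Bach (2022) and Liu and Li (2023) prove convergence for randomized query rules with gradient updates. Tifrea et al. (2023) show that margin-based sampling can lose to passive learning in high dimension with a small budget; our separation holds in fixed dimension as the budget grows. Lee and Chen (2026) obtain consistency for active logistic classification under sufficiently rich exploration, and valid inference for a two-stage design. Their experiments show that Gaussian approximations can fail under fully adaptive acquisition. Our Theorem 3 limits every method of certifying the classifier.

**Sequential design with binary responses.** Wu (1985) and Ying and Wu (1997) study one-dimensional designs that query at the current maximum likelihood estimate. For a known response curve, Kim et al. (2025) prove that plug-in tracking of the most informative query has exponentially small failure probability. We use their technique of bounding the estimate uniformly in time by Ville's inequality, transferring that bound to the queries, and then deriving a sharper bound. Here the slope and orientation are unknown, and exponential decay is lost.

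**Certainty equivalence and bandits.** Classical consistency results for adaptive designs require the smallest eigenvalue of the design matrix to grow faster than the logarithm of the largest (Lai and Wei, 1982; Chen et al., 1999). This condition fails here when $\Gamma=O(\log n)$. Our Proposition 1 is an analogue of the logarithm laws of Lai and Robbins (1979) for stochastic approximation and of Liu (2026) for least-squares regulation with unknown gain. In bandits, logarithmic regret similarly forces polynomial error probabilities (Bubeck et al., 2009).

**Universal coding and feedback.** Lemma 6 is a time-uniform version of the volume argument of Rissanen (1984). In posterior matching, the outputs are exactly i.i.d. under the prior (Shayevitz and Feder, 2011). Proposition 2 is an approximate counterpart for a point estimate and a finite pool.

### 1.2 Paper organization

Section 2 defines the model, and Section 3 describes the algorithm and a stopping rule. Section 4 states the results, and Section 5 discusses their limitations. The appendices contain complete proofs.

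### 1.3 Notation

We write $k=d-1$, $L=\log n$, and $\ell=\log L$. The unit ball of $\mathbb R^d$ is $B$, and $\sigma$ is the uniform distribution on the unit sphere. For a positive definite matrix $G$, we set $\|x\|_G^2=x^\top Gx$ and denote its two smallest eigenvalues by $\gamma_1(G)\le\gamma_2(G)$.

Positive constants $c$ and $C$ may change from line to line. They depend only on the fixed quantities $d,\mu,\lambda,\beta$ introduced below, and on any subscripted parameters. Bounds are asserted for sufficiently large $n$, uniformly in the seed size, the pool size, and the target direction.

## 2 Problem Setup

A learner receives an unlabeled pool $X_1,\dots,X_N$ drawn independently from a distribution $\mu$ on $\mathbb R^d$, where $d\ge2$. In round $t$, it selects an unlabeled pool point $x_t$ and observes its label $y_t\in\{-1,1\}$.

**Assumption 1.** *The distribution $\mu$ is supported on $B$, where its density is bounded above and below by positive constants.*

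**Label model.** Given the past, labels follow the logistic model
$$\mathbb P_w(y_t=y\mid x_t=x)=\frac1{1+e^{-2y\langle w,x\rangle}}=\frac12e^{y\langle w,x\rangle-\psi(\langle w,x\rangle)},\qquad \psi:=\log\cosh .$$
The true parameter is $w_*=\beta u$, with $\beta>0$ and $\|u\|=1$. Define
$$f_t(w):=y_t\langle w,x_t\rangle-\psi(\langle w,x_t\rangle),\qquad \Lambda_t(w):=\sum_{j\le t}f_j(w).$$
Let $\mathcal F_t$ be generated by the whole pool, the learner's internal randomness, and the first $t$ labels. Under $\mathbb P_0$ the labels are fair coins, and $d\mathbb P_w/d\mathbb P_0=e^{\Lambda_t(w)}$ on $\mathcal F_t$. We write $\overline{\mathbb P}_\beta$ and $\overline{\mathbb E}_\beta$ for probability and expectation when $u\sim\sigma$ and the run follows $\mathbb P_{\beta u}$.

**Fixed-budget (FB) setting.** After $n\le N$ labels, the learner reports an $\mathcal F_n$-measurable unit vector $\tilde u_n$. For a tolerance $\epsilon\in(0,2)$, its failure probability is
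$$p(\tilde u_n;\beta,\epsilon):=\overline{\mathbb P}_\beta(\|\tilde u_n-u\|>\epsilon).$$
For $\epsilon$ near $2$, failure means reporting nearly the opposite classifier. If $\mu$ is rotation invariant, the algorithm below has the same failure probability for every $u$, so our results about it then hold for each individual target.

**Fixed-confidence (FC) setting.** The learner chooses a stopping time $\tau\in\{1,\dots,N\}\cup\{\infty\}$ and an $\mathcal F_\tau$-measurable unit vector $\tilde u$. The pair is *$(\epsilon,\delta)$-correct* if
$$\mathbb P_{\beta u}(\tau<\infty,\ \|\tilde u-u\|>\epsilon)\le\delta\qquad\text{for all }\beta>0\text{ and all }u .$$

## 3 The Algorithm

### 3.1 Fisher Information

A label at $x$ has Fisher information matrix $\operatorname{sech}^2(\langle w_*,x\rangle)\,xx^\top$. The scalar factor is largest on the decision boundary, which makes boundary points useful for locating the hyperplane. However, the information in direction $u$ carries the factor $\langle u,x\rangle^2$. A label on the true boundary therefore says nothing about which side is positive.

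### 3.2 Uncertainty Sampling

Fix a regularization parameter $\lambda>0$, and set
$$F_t(w):=\Lambda_t(w)-\tfrac\lambda2\|w\|^2,\qquad \hat w_t:=\arg\max_wF_t(w),\qquad G_t:=\lambda I+\sum_{j\le t}x_jx_j^\top .$$
Let $\hat u_t=\hat w_t/\|\hat w_t\|$. If $\hat w_t=0$, draw $\hat u_t$ independently from $\sigma$.

> **Algorithm 1 (Uncertainty sampling).** Input: the pool, a budget $n\le N$, and a seed size $0\le s\le n$.
>
> For $t=1,\dots,n$:
> 1. If $t\le s$, set $x_t=X_t$. Otherwise let $x_t$ minimize $|\langle\hat u_{t-1},x\rangle|$ over the unlabeled pool points.
> 2. Observe $y_t$ and compute $\hat w_t$.
>
> Report $\hat u_n$.

The queries do not depend on the budget, so the algorithm can also be run until a stopping time. **All results below concern data collected by this query rule.** Taking $s=n$ gives passive learning.

**Stopping rule** (FC setting only). With $b=\|\hat w_t\|$, define
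$$W_t:=\frac{\epsilon^2b^2}{8}\operatorname{sech}^2(2b)\,\gamma_1(G_t)-2\lambda b^2-\frac12\log\det(G_t/\lambda).$$
The rule stops at $\tau_*:=\inf\{t\le N:W_t\ge\log(1/\delta)\}$ and reports $\hat u_{\tau_*}$.

### 3.3 Remark: Three Sources of Information

A heuristic calculation explains the form of the results. The information about orientation is of order $\sum_t\langle u,x_t\rangle^2$. The seed contributes order $s$. Depletion of the pool pushes queries to distance about $n/N$ from the boundary, which contributes $n^3/N^2$. Finally, an estimation error of order $t^{-1/2}$ contributes $\sum_t1/t\approx\log n$.

## 4 Theoretical Analysis

### 4.1 Reliability in the Fixed-Budget Setting

Let $n\to\infty$ along arbitrary sequences $s=s_n\le n\le N=N_n$. We compare Algorithm 1 with every consistent way of processing its data.

**Definition 1.** *An estimator $\tilde u_n$ is consistent if $p(\tilde u_n;\beta,\epsilon)\to0$ for every $\beta>0$ and $\epsilon\in(0,2)$.*

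**Theorem 1 (Universal limit in the FB setting).** *For every $\beta,\eta>0$, there is $C_\eta$ such that, for every consistent estimator, every $\epsilon\in(0,2)$, and all large $n$,*
$$-\log p(\tilde u_n;\beta,\epsilon)\le\Big(\frac{d-1}2+\eta\Big)\log n+C_\eta\Gamma .$$

The main step is a sharp bound on the information that the algorithm collects about orientation.

**Proposition 1.** *For every $\eta>0$, with $\overline{\mathbb P}_\beta$-probability tending to one uniformly in $s$ and $N$,*
$$\sum_{t\le n}\langle w_*,x_t\rangle^2\le(d-1+\eta)\log n+C_\eta\Gamma .$$

The coefficient of $\log n$ does not depend on $\beta$. We exploit this by changing measure to the reversed and much steeper target $-K\beta u$. The leading cost is $\frac k2(1+1/K)^2\log n$, and taking $K$ large gives Theorem 1.

**Theorem 2 (Performance of uncertainty sampling in the FB setting).**

*(a) For every $u$ and every $\epsilon\in(0,2)$,*
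$$\mathbb P_{w_*}(\|\hat u_n-u\|>\epsilon)\le\mathbb P_{w_*}(\|\hat w_n-w_*\|>\beta\epsilon/2)\le Cn^{d/2}e^{-c\epsilon^2\Gamma}.$$

*(b) If $\Gamma\le L^3$, then for every integer $m\in[L^{11},n]$,*
$$\overline{\mathbb P}_\beta\big(\exists t\in[m,n]:\|\hat u_t-u\|>L^6/\sqrt t\big)\le CL^{10d}m^{-(d-1)/2}.$$

*Proof sketch of (b).* The target and the fit both lie near the lowest eigendirection of $G_t$. This restricts $u$ to a set of measure about $t^{-k/2}$. If the fit has the wrong orientation, concavity shows that some nearly zero parameter explains the labels as well as $w_*$. Since that parameter lies in a small ball around the origin, its likelihood ratio against fair coins cannot compensate for the small measure. ∎

The two theorems give the main result.

**Corollary 1.** *For every $\beta>0$ and $\epsilon\in(0,2)$,*
$$-\log p(\hat u_n;\beta,\epsilon)=\Theta\big(\log n+s+n^3/N^2\big).$$
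*If $\Gamma=o(\log n)$, then $p(\hat u_n;\beta,\epsilon)=n^{-(d-1)/2+o(1)}$.*

In the second statement, the exponent depends on neither the signal strength nor the tolerance. Reversals are therefore frequent enough to dominate moments of the risk. Let $\mathcal E_n$ be the zero-one risk of $x\mapsto\operatorname{sign}\langle\hat u_n,x\rangle$ minus the Bayes risk.

**Corollary 2.**

*(a) Fix $r>(d-1)/2$. If $\Gamma=o(\log n)$, then $\overline{\mathbb E}_\beta\,\mathcal E_n^r=n^{-(d-1)/2+o(1)}$. Passive learning has $\overline{\mathbb E}_\beta\,\mathcal E_n^r\le n^{-r+o(1)}$.*

*(b) Let $d=2$ and $N\ge n^{3/2}$. There are $c,C>0$ such that $\overline{\mathbb E}_\beta\,\mathcal E_n\ge n^{-2/3}$ if $s\le c\log n$, while $\overline{\mathbb E}_\beta\,\mathcal E_n\le n^{-1+o(1)}$ if $s=\lceil C\log n\rceil$.*

For $d=2$ and $r=1$, part (a) shows that the data efficiency of uncertainty sampling, as defined by Mussmann and Liang (2018a), tends to zero.

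### 4.2 Reliability in the Fixed-Confidence Setting

A correct stopping rule must remain valid for arbitrarily weak signals, so it can rarely stop on fair coins. The next result shows that it can then rarely stop on real labels either.

**Proposition 2.** *Suppose that $\Gamma\le L^3$ and $n^3/N^2\le L^{-9}$. Uniformly over events $\mathcal A\in\mathcal F_n$,*
$$\overline{\mathbb P}_\beta(\mathcal A)\le(\log n)^Ce^{Cs}\,\mathbb P_0(\mathcal A)+o(1).$$

**Theorem 3 (Universal limit in the FC setting).** *Fix $\beta>0$ and $\epsilon\in(0,2)$. There is $c>0$ with the following property. If $\delta\to0$, $N\to\infty$, and $s\le\min\{c\log(1/\delta),\log^2N\}$, then every $(\epsilon,\delta)$-correct rule satisfies*
$$\overline{\mathbb P}_\beta\Big(\tau>\min\Big\{\frac{N^{2/3}}{\log^3N},\ \exp(\delta^{-c})\Big\}\Big)\to1 .$$

**Theorem 4 (Performance of the stopping rule).** *Let $\delta\le1/2$. The rule $(\tau_*,\hat u_{\tau_*})$ is $(\epsilon,\delta)$-correct. There is $C_\epsilon$ such that $\mathbb P_{w_*}(\tau_*>t)\le\delta$ for every $t\le N$ with*
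$$\min\{s,t\}+t^3/N^2\ge C_\epsilon\log(t/\delta).$$

For example, take $\delta=N^{-a}$ with $a>0$ fixed. If $s=o(\log N)$, the two theorems show that the optimal stopping time is $N^{2/3}$ up to logarithmic factors. If $s$ is a sufficiently large multiple of $\log N$, the rule stops within the seed with high probability.

## 5 Conclusion

Uncertainty sampling locates the decision boundary quickly, but with a large pool its adaptive queries provide only logarithmic information about which side is positive. We determined the resulting failure probability and the cost of certifying the classifier.

Several limitations remain. First, when $\mu$ is not rotation invariant, the matching bounds concern the average over target directions. Second, the dimension and regularization are fixed and the classifier has no intercept. The results are asymptotic and do not quantify the effect at practical budgets. Finally, when $\Gamma$ is at least of order $\log n$, we identify the order of the failure exponent but not its leading constant.

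## Appendix A. Preliminary Analysis

Unless stated otherwise, probabilities refer to $\mathbb P_{w_*}$. We use the notation
$$R_t=F_t(\hat w_t),\quad D_t=R_t-F_t(w_*)\ge0,\quad \Delta_t=\hat w_t-w_*,\quad h_t=\|x_t\|_{G_t^{-1}}^2,$$
$$a_t=\langle w_*,x_t\rangle,\quad \hat a_t=\langle\hat w_{t-1},x_t\rangle,\quad \rho_t=|\langle\hat u_{t-1},x_t\rangle|,\quad \xi_t=y_t-\tanh a_t .$$
Since $\psi''=\operatorname{sech}^2$, we have $1-a^2\le\psi''(a)\le1$ and $\lambda I\preceq-\nabla^2F_t\preceq G_t$.

Ville's inequality states that a nonnegative supermartingale started at one ever reaches $e^z$ with probability at most $e^{-z}$. Also, Hoeffding's lemma and Markov's inequality show that, for any predictable sequence $(g_t)$ and fixed $\theta>0$, with probability at least $1-1/L$,
$$\sum_{t\le n}\xi_tg_t\le\frac\theta2\sum_{t\le n}g_t^2+\frac\ell\theta. \tag{1}$$

The first two lemmas use the standard determinant and mixture arguments (Lai and Wei, 1982; Robbins, 1970).

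**Lemma 1.** *(a) For a set $J$ of rounds, let $G_t^J=\lambda I+\sum_{j\in J,\,j\le t}x_jx_j^\top$. Then*
$$\sum_{j\in J,\,j\le t}h_j\le\sum_{j\in J,\,j\le t}\|x_j\|^2_{(G_j^J)^{-1}}\le\log\det(G_t^J/\lambda)\le d\log(1+|J|/\lambda).$$
*Moreover, $\|x_t\|^2_{G_{t-1}^{-1}}\le Ch_t$.*

*(b) We have $\|\Delta_t\|^2\le CD_t$ and $\|\Delta_t\|_{G_t}^2\le CD_t\max\{1,\|\Delta_t\|^2\}$. Consequently,*
$$\gamma_1(G_t)\min\{1,\|\Delta_t\|^2\}\le CD_t .$$

*Proof.* For $j\in J$, we have $\det G^J_{j-1}/\det G^J_j=1-\|x_j\|^2_{(G_j^J)^{-1}}$. Part (a) follows from this identity, $G_j\succeq G_j^J$, and $G_t\preceq(1+1/\lambda)G_{t-1}$.

For (b), put $q_j=\langle\hat w_t,x_j\rangle$. Since $\nabla F_t(\hat w_t)=0$,
$$D_t=\frac\lambda2\|\Delta_t\|^2+\sum_{j\le t}\int_{q_j}^{a_j}(a_j-r)\psi''(r)\,dr .$$
Restricting the integral to $|r-a_j|\le1$ bounds it below by $\frac12\operatorname{sech}^2(\beta+1)\min\{1,(a_j-q_j)^2\}$. Since $|a_j-q_j|\le\|\Delta_t\|$, this minimum is at least $\langle\Delta_t,x_j\rangle^2/\max\{1,\|\Delta_t\|^2\}$. ∎

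**Lemma 2.** *Let $Z_t$ be the mean of $e^{\Lambda_t(w)}$ over $w\sim\mathcal N(0,I/\lambda)$. Then $\log Z_t\ge R_t-\frac12\log\det(G_t/\lambda)$, and*
$$\mathbb P_{w_*}\Big(\exists t:\ D_t\ge\frac d2\log(1+t/\lambda)+\frac{\lambda\beta^2}2+z\Big)\le e^{-z}.$$

*Proof.* We have $Z_t=(\lambda/2\pi)^{d/2}\int e^{F_t(w)}dw$ and $F_t(w)\ge R_t-\frac12\|w-\hat w_t\|_{G_t}^2$. Integrating gives the first claim. For the second, apply Ville's inequality to the martingale $Z_te^{-\Lambda_t(w_*)}$. ∎

**Lemma 3.** *Fix $t\le n$. Outside an event of probability $Cn^{2d}e^{-ct}$, we have $\gamma_1(G_t)\ge c(1+t^3/N^2)$, and for every unit vector $v$, at least $t$ pool points satisfy $|\langle v,x\rangle|\le Ct/N+n^{-2}$. Consequently, with probability at least $1-e^{-cL^2}$,*
$$\rho_t\le C\frac{t+L^2}N+n^{-2}\quad(s<t\le n),\qquad \gamma_1(G_t)\ge c\Big(1+\frac{t^3}{N^2}\Big)\quad(0\le t\le n). \tag{2}$$

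*Proof.* By Assumption 1, the slab $\{|\langle v,x\rangle|\le r\}$ has mass between $c_0\min\{r,1\}$ and $C_0r$. For fixed $v$, Chernoff's bound gives the following with probability at least $1-2e^{-ct}$. The slab with $r=2t/(c_0N)$ contains at least $t$ pool points (trivially so if $r\ge1$), and the slab with $r'=t/(4C_0N)$ contains at most $t/2$.

Take a union bound over an $n^{-2}$-net of the sphere. Passing to an arbitrary $v$ changes the widths by at most $n^{-2}$. Since the queries are distinct pool points,
$$v^\top G_tv\ge\lambda+\tfrac t2(r'-n^{-2})_+^2\ge c(1+t^3/N^2).$$
Only $t-1$ points are labeled before round $t$, so the first slab bounds $\rho_t$. A union bound gives (2) for $t\ge L^2$. For smaller $t$, use the slab for $\lceil L^2\rceil$ and $G_t\succeq\lambda I$. ∎

The next lemma shows that depletion of the pool cannot make the design degenerate in two directions. It uses the following theorem of Katz (1999). If $\Omega$ is a set of at most $n$ unit vectors in $\mathbb R^2$, with $n\ge2$, then
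$$M_\Omega g(x):=\sup_{\omega\in\Omega,\ r>0}\frac1{2r}\int_{-r}^r|g(x+q\omega)|\,dq\qquad\text{satisfies}\qquad\|M_\Omega g\|_{L^2}\le C\log n\,\|g\|_{L^2}.$$

**Lemma 4.** *If $\Gamma\le L^3$, then with probability at least $1-e^{-cL^2}$, we have $\gamma_2(G_t)\ge ct/L^2$ for all $t\in[L^7,n]$.*

*Proof.* The hypothesis gives $s\le L^3$ and $N\ge2n$. Fix an orthogonal projection $P$ of rank two, and set
$$T=\{x:\|Px\|\ge1/4\},\qquad S_t=\bigcup_{s<j\le t}\{x:|\langle\hat u_{j-1},x\rangle|\le\rho_j\},\qquad I_t=S_t\setminus S_{t-1}.$$

**Step 1. A bound for unions of slabs.** Each slab in $S_t$ is invariant under translation along some unit vector $\omega$ in the range of $P$. Let $\Omega$ collect one such vector per slab. If $x\in\frac12B$ lies in that slab, the segment $\{x+q\omega:|q|\le1/2\}$ lies in $S_t\cap B$, and at least half of its length lies in $T$. Hence $M_\Omega\mathbf 1_{S_t\cap B\cap T}\ge1/2$ on $S_t\cap\frac12B$.

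Applying Katz's theorem on each translate of the range of $P$ and integrating gives
$$\operatorname{vol}(S_t\cap\tfrac12B)\le CL^2\operatorname{vol}(S_t\cap B\cap T).$$
Since $\frac12(S_t\cap B)\subseteq S_t\cap\frac12B$, Assumption 1 yields $\mu(S_t\cap T)\ge c\mu(S_t)/L^2$.

**Step 2. The law of the next query.** Let $\mathcal H_t$ be generated by the internal randomness and the indices, features, and labels of the first $t$ queries. About the other unlabeled points, an adaptive query reveals only that they lie outside its slab. By induction, for $t>s$ and given $\mathcal H_{t-1}$, the $m_t=N-t+1$ unlabeled points are i.i.d. with law $\nu=\mu(\cdot\mid S_{t-1}^c)$.

Put $\varphi(x)=\nu\{x':|\langle\hat u_{t-1},x'\rangle|\le|\langle\hat u_{t-1},x\rangle|\}$. Then
$$\mathbb P(x_t\in T\mid\mathcal H_{t-1})=m_t\int_T(1-\varphi)^{m_t-1}d\nu\ge m_t\int_T(1-\varphi)^{m_t}d\nu=m_t\,\mathbb E[\nu(T\cap I_t)\mid\mathcal H_{t-1}].$$
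The right side is at least $\frac N2\mathbb E[\mu(T\cap I_t)\mid\mathcal H_{t-1}]$.

Moreover, $\nu(I_t)$ is conditionally the minimum of $m_t$ uniform variables. Thus the variables $e_t=-m_t\log(1-\nu(I_t))$ are i.i.d. standard exponentials, and
$$N\mu(I_t)\le2e_t,\qquad \mu(S_t)=1-\exp\Big(-\sum_{s<j\le t}e_j/m_j\Big).$$
With probability at least $1-e^{-cL^2}$, all $e_j$ are at most $L^2/2$, and $\sum_{s<j\le t}e_j\ge t/4$ for all $t\in[L^7,n]$. In that case $N\mu(I_j)\le L^2$ and $N\mu(S_t)\ge t/8$.

**Step 3. From mass to counts.** For adapted $U_j\in[0,1]$ with conditional means $\bar U_j$, both $\exp\sum(U_j-2\bar U_j)$ and $\exp\sum(\bar U_j/2-U_j)$ are supermartingales. Apply Ville's inequality at level $e^{L^2}$ to the first with $U_j=\min\{1,N\mu(T\cap I_j)/L^2\}$, and to the second with $U_j'=\mathbf 1\{x_j\in T\}$. All sums run over $s<j\le t$.

Steps 1 and 2 give $\sum U_j\ge ct/L^4$ and $\bar U_j'\ge L^2\bar U_j/2$. For $t\ge L^7$, it follows that $\sum\bar U_j\ge ct/L^4$, and then that $\sum U'_j\ge ct/L^2$.

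Finally, take a union bound over a finite $1/8$-net of rank-two projections in operator norm. Every such projection then satisfies $\sum_{j\le t}\|Px_j\|^2\ge ct/L^2$. Projecting onto the two lowest eigenvectors of $G_t$ proves the claim. ∎

**Lemma 5.** *Suppose that (2) holds and that $D_t\le z$ for all $t\le m$, where $z\ge1$ and $m\le n$. Then*
$$\sum_{s<t\le m}\hat a_t^2\le C(z^2+\Gamma),\qquad \sum_{t\le m}a_t^2\le C\big(z^2\log(2+m)+\Gamma\big).$$

*Proof.* Lemma 1 gives $\|\hat w_t\|^2\le Cz$ and $\|\Delta_t\|_{G_t}^2\le Cz^2$. For $t>s$,
$$\hat a_t^2=\|\hat w_{t-1}\|^2\rho_t^2\le C\|\hat w_{t-1}\|^2\big(t^2/N^2+L^4/N^2+n^{-4}\big).$$
The last two terms contribute at most $Cz$ in total. If $(t-1)^3/N^2\ge C_1z$ for a large constant $C_1$, then (2) and Lemma 1(b) give $\|\Delta_{t-1}\|\le1$. These rounds contribute at most $Cn^3/N^2$. Over the other rounds, $\sum t^2/N^2\le Cz$, so they contribute at most $Cz^2$. This proves the first bound.

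For the second, the seed contributes at most $\beta^2s$. In later rounds,
$$a_t^2\le2\hat a_t^2+2\langle\Delta_{t-1},x_t\rangle^2\le2\hat a_t^2+Cz^2h_t,$$
and Lemma 1(a) completes the proof. ∎

**The good event.** Suppose that $\Gamma\le L^3$. Let $\mathcal G$ be the event on which (2) and the conclusion of Lemma 4 hold, and $D_t\le L^2$ for all $t\le n$. Then $\mathbb P_{w_*}(\mathcal G^c)\le e^{-cL^2}$. On $\mathcal G$, Lemmas 1 and 5 and (2) give
$$\|\hat w_t\|\le CL,\qquad \|w_*\|_{G_t}+\|\hat w_t\|_{G_t}\le CL^3,\qquad \rho_t\le L^2/\sqrt n\quad(t>s). \tag{3}$$
Let $v_t$ be a unit eigenvector for $\gamma_1(G_t)$. Every $w$ satisfies $\operatorname{dist}(w,\mathbb Rv_t)^2\le\|w\|_{G_t}^2/\gamma_2(G_t)$. Hence, on $\mathcal G$ and for $t\in[L^7,n]$,
$$\operatorname{dist}(u,\mathbb Rv_t)+\operatorname{dist}(\hat w_t,\mathbb Rv_t)\le CL^4/\sqrt t,\qquad \operatorname{dist}(\hat w_t,\mathbb Ru)\le CL^5/\sqrt t. \tag{4}$$
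In particular, for $m\in[L^7,n]$, the event $\mathcal G$ is contained in the $\mathcal F_m$-measurable event
$$A_m(u):=\{\operatorname{dist}(u,\mathbb Rv_m)\le CL^4/\sqrt m\}.$$
For every realization of the data,
$$\int\mathbf 1_{A_m(u)}\,\sigma(du)\le CL^{4k}m^{-k/2}. \tag{5}$$

**Lemma 6.** *Suppose that $\Gamma\le L^3$. Let $(Y_t)$ be a positive $\mathbb P_0$-martingale with mean one that does not depend on $u$. For every integer $m\in[L^7,n]$ and every $z\in\mathbb R$,*
$$\overline{\mathbb P}_\beta\big(\mathcal G,\ \exists t\in[m,n]:\Lambda_t(w_*)\le\log Y_t+z\big)\le CL^{4k}m^{-k/2}e^z .$$

*Proof.* Fix $u$, and let $\zeta$ be the first $t\in[m,n]$ at which the inequality holds. By a change of measure and optional stopping,
$$\mathbb P_{\beta u}(A_m(u),\,\zeta\le n)=\mathbb E_0\big[e^{\Lambda_\zeta(w_*)}\mathbf 1_{A_m(u)}\mathbf 1_{\{\zeta\le n\}}\big]\le e^z\,\mathbb E_0[Y_m\mathbf 1_{A_m(u)}].$$
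Integrate over $u$ and apply (5). ∎

## Appendix B. Proofs for the Fixed-Budget Setting

### B.1 Proof of Theorem 2

**Step 1. Part (a).** We first show that
$$\mathbb P_{w_*}(\gamma_1(G_n)<c\Gamma)\le Ce^{-c\Gamma}. \tag{6}$$
If $n^3/N^2\ge\Gamma/2$, this follows from Lemma 3 at $t=n$, since $\Gamma\le2n$. Otherwise $s\ge\Gamma/2$. The matrix Chernoff bound (Tropp, 2012) gives $\mathbb P(\gamma_1(G_s)\le as/2)\le de^{-as/8}$, where $a=\gamma_1(\mathbb EX_1X_1^\top)>0$. This proves (6).

For $\hat w_n\ne0$, we have $\|\hat u_n-u\|\le2\|\Delta_n\|/\max\{\beta,\|\hat w_n\|\}$, and this is also true when $\hat w_n=0$. That gives the first inequality in (a). If $\|\Delta_n\|>\beta\epsilon/2$ and $\gamma_1(G_n)\ge c\Gamma$, Lemma 1(b) gives $D_n\ge c\epsilon^2\Gamma$. Lemma 2 and (6) now prove (a).

**Step 2. A small or negative slope yields a small competitor.** For (b), work on $\mathcal G$ with $t\ge L^{11}$. Write $\hat w_t=bu+w_\perp$ with $w_\perp\perp u$. By (4), $\|w_\perp\|\le CL^5/\sqrt t\le1$. Let $b_0\in(0,\beta/2]$ be a constant chosen below. If $b>b_0$, then $\|\hat u_t-u\|\le\|w_\perp\|/b\le L^6/\sqrt t$.

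Suppose instead that $b\le b_0$. With $\theta=\beta/(\beta-b)\in(0,2]$, set
$$w^\circ:=w_*+\theta\Delta_t=\theta w_\perp .$$
We claim that $F_t(w^\circ)\ge F_t(w_*)$. If $b\le0$, then $w^\circ$ lies between $w_*$ and $\hat w_t$, and concavity proves the claim. If $0<b\le b_0$, then $\|\Delta_t\|\le\beta+1$ and $0<\theta-1\le2b_0/\beta$. By Lemma 1(b),
$$R_t-F_t(w^\circ)\le\tfrac12(\theta-1)^2\|\Delta_t\|_{G_t}^2\le Cb_0^2D_t\le D_t$$
for sufficiently small $b_0$. In both cases,
$$\Lambda_t(w_*)\le\Lambda_t(w^\circ)+\lambda\beta^2/2,\qquad\|w^\circ\|\le CL^5/\sqrt t .$$

**Step 3. Averaging over small competitors.** Consider $t\in[m,2m]$ with $t\le n$. Let $Y_t$ be the average of $e^{\Lambda_t(w)}$ over $\|w\|\le L^6/\sqrt m$. This ball contains the ball of radius $m^{-1/2}$ around $w^\circ$.

Since $\nabla^2\Lambda_t\succeq-2mI$, and the linear Taylor term averages to zero, the average of $\Lambda_t$ over the smaller ball is at least $\Lambda_t(w^\circ)-1$. Jensen's inequality gives $Y_t\ge L^{-6d}e^{\Lambda_t(w^\circ)-1}$. Thus $b\le b_0$ implies
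$$\Lambda_t(w_*)\le\log Y_t+6d\ell+C .$$
By Lemma 6, the probability that this occurs on $\mathcal G$ within the block is at most $CL^{10d}m^{-k/2}$. Summing over the blocks starting at $m,2m,4m,\dots$ and adding $e^{-cL^2}$ proves (b). ∎

### B.2 Proof of Proposition 1

If $\Gamma>L^3$, Lemma 2 gives $\max_{t\le n}D_t\le CL$ with probability at least $1-1/n$. Lemmas 3 and 5 then give $\sum_ta_t^2\le C(L^3+\Gamma)\le C\Gamma$ with probability tending to one.

Now assume that $\Gamma\le L^3$. Set $t_0=\lceil L^{50}\rceil>s$ and $r_t=R_t-F_t(\hat w_{t-1})$, so that
$$R_t-R_{t_0}=\sum_{t_0<j\le t}\big(f_j(\hat w_{j-1})+r_j\big). \tag{7}$$

**Step 1. The gain from refitting.** We show that, on $\mathcal G$,
$$\sum_{t_0<j\le t}r_j\le\frac k2\log t+C\ell\qquad(t_0\le t\le n). \tag{8}$$
The gradient of $F_t$ at $\hat w_{t-1}$ is $(y_t-\tanh\hat a_t)x_t$. Therefore, if $-\nabla^2F_t\succeq H\succ0$ on the segment $[\hat w_{t-1},\hat w_t]$, then
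$$r_t\le\tfrac12(1+|\hat a_t|)^2\|x_t\|^2_{H^{-1}}. \tag{9}$$
By (3), $|\hat a_t|\le1/L$ for $t>s$. Call round $j$ *light* if $h_j\le L^{-7}$, and *heavy* otherwise. Let $J$ be the set of light rounds.

For $j\in J$ and $i\ge j-1$, (3) and Lemma 1(a) give
$$\langle\hat w_i,x_j\rangle^2\le\|\hat w_i\|_{G_i}^2\|x_j\|^2_{G_i^{-1}}\le CL^6h_j\le C/L .$$
We may thus take $H=(1-C/L)G_t^J$ in (9). By Lemma 1(a), the light rounds contribute at most $\frac12(1+C/L)\log\det(G_t/\lambda)$ to (8). Hadamard's inequality and (3) give
$$\det G_t\le\|u\|_{G_t}^2(t+\lambda)^k\le CL^6t^k .$$
Their contribution is therefore at most $\frac k2\log t+C\ell$.

Next, suppose that $t>t_0$ and $\|\hat w_{t-1}\|\ge1$. By (3) and (4),
$$|\langle v_{t-1},x_t\rangle|\le\rho_t+\operatorname{dist}(\hat u_{t-1},\mathbb Rv_{t-1})\le CL^4/\sqrt t .$$
It follows that
$$h_t\le\frac{\langle v_{t-1},x_t\rangle^2}\lambda+\frac1{\gamma_2(G_{t-1})}\le\frac{CL^8}t\le L^{-7}.$$
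Hence every heavy round $t>t_0$ has $\|\hat w_{t-1}\|<1$. Strong concavity gives $\|\hat w_t-\hat w_{t-1}\|\le2/\lambda$, so (9) applies with $H=cG_t$ and yields $r_t\le Ch_t$.

Since $\sum_{t\le n}h_t\le CL$, there are at most $CL^8$ heavy rounds. Applying Lemma 1(a) to these rounds alone bounds their total contribution by $C\ell$. This proves (8).

**Step 2. Improving the bound on $D_t$.** The process
$$Y_t=Z_{\min\{t,t_0\}}\exp\sum_{t_0<j\le t}f_j(\hat w_{j-1})$$
is a positive $\mathbb P_0$-martingale with mean one, and it does not depend on $u$. By Lemma 2, (7), and (8), on $\mathcal G$ and for $t\ge t_0$,
$$\Lambda_t(w_*)=R_t-D_t+\frac{\lambda\beta^2}2\le\log Y_t+\frac k2\log t+C\ell-D_t .$$
For any block $[m,2m]$ with $m\ge t_0$, Lemma 6 bounds by $CL^{4k+C-K}$ the probability that $\mathcal G$ holds and $D_t\ge K\ell$ somewhere in the block. There are at most $2L$ dyadic blocks, so the total is $o(1)$ for a sufficiently large constant $K$. For $t\le t_0$, Lemma 2 gives $D_t\le C\ell$ with probability at least $1-1/L$.

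Thus $\max_{t\le n}D_t\le C\ell$ with $\overline{\mathbb P}_\beta$-probability tending to one. Lemma 5, applied with $m=t_0$ and with $m=n$, gives
$$\sum_{t\le t_0}a_t^2\le C(\ell^3+\Gamma),\qquad\sum_{t_0<t\le n}\hat a_t^2\le C(\ell^2+\Gamma). \tag{10}$$
Moreover, (7) and (8) give
$$\sum_{t_0<t\le n}\big(f_t(w_*)-f_t(\hat w_{t-1})\big)=D_{t_0}-D_n+\sum_{t_0<t\le n}r_t\le\frac k2L+C\ell. \tag{11}$$

**Step 3. From likelihood to squared margins.** Apply Theorem 2(b) with $m=t_0$. Its bound tends to zero because $10d<25k$. Together with (3), this shows that, with probability tending to one, all $t>t_0$ satisfy
$$|a_t|\le\beta(\rho_t+\|\hat u_{t-1}-u\|)\le1/L,\qquad|\hat a_t|\le1/L .$$
Put $g_t=a_t-\hat a_t$. For these rounds,
$$f_t(w_*)-f_t(\hat w_{t-1})=\xi_tg_t+\psi(\hat a_t)-\psi(a_t)+\psi'(a_t)g_t\ge\xi_tg_t+\tfrac12(1-L^{-2})g_t^2 .$$
Apply (1) to $-g_t\mathbf 1_{\{t>t_0\}}$ with $\theta=L^{-1/2}$. Then (11) yields
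$$\sum_{t_0<t\le n}g_t^2\le kL+C\ell\sqrt L .$$
Finally, $a_t^2\le(1+\eta')g_t^2+(1+1/\eta')\hat a_t^2$ for every $\eta'>0$. Taking $\eta'=\eta/(2k)$ and using (10) proves the proposition. ∎

### B.3 Proof of Theorem 1

Fix $K>1$ and $\theta\in(0,1)$, and let $w'=-K\beta u$. Put
$$g_t=\langle w'-w_*,x_t\rangle=(1+1/K)\langle w',x_t\rangle,\qquad \xi_t'=y_t-\tanh\langle w',x_t\rangle .$$
Since $\psi''\le1$,
$$\Lambda_n(w')-\Lambda_n(w_*)\le\sum_t\xi'_tg_t+\frac12\sum_tg_t^2 .$$
The distribution $\sigma$ is symmetric, so Proposition 1 applies to $w'$ with signal strength $K\beta$. Combine it with (1). With probability tending to one under $\mathbb P_{w'}$, averaged over $u$, the last display is at most
$$Q:=\tfrac12(1+\theta)(1+1/K)^2\big((k+\theta)L+C_{K,\theta}\Gamma\big)+\ell/\theta .$$
Let $\mathcal A_u$ be the event that $\Lambda_n(w')-\Lambda_n(w_*)\le Q$ and $\|\tilde u_n+u\|<2-\epsilon$. Consistency at signal strength $K\beta$ gives $\int\mathbb P_{w'}(\mathcal A_u)\,\sigma(du)\to1$. On $\mathcal A_u$, we have $\|\tilde u_n-u\|>\epsilon$. Therefore
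$$p(\tilde u_n;\beta,\epsilon)\ge\int\mathbb P_{w_*}(\mathcal A_u)\,\sigma(du)\ge e^{-Q}\int\mathbb P_{w'}(\mathcal A_u)\,\sigma(du)\ge\tfrac12e^{-Q}.$$
Choosing $K$ large and $\theta$ small, in terms of $\eta$, completes the proof. ∎

### B.4 Proofs of the Corollaries

*Corollary 1.* If $\Gamma\ge C_\epsilon L$ for a sufficiently large $C_\epsilon$, Theorem 2(a) gives $-\log p\ge c_\epsilon\Gamma$. Otherwise, Theorem 2(b) with $m=n$ gives $-\log p\ge\frac k2L-C\ell$. In particular, $\hat u_n$ is consistent, and Theorem 1 supplies both matching bounds. ∎

*Corollary 2.* The excess risk is the integral of $|\tanh\langle w_*,x\rangle|$ against $\mu$ over the set where the two classifiers disagree. This set has mass at most $C\|\hat u_n-u\|$, and $|\langle u,x\rangle|\le\|\hat u_n-u\|$ on it. Thus $\mathcal E_n\le C\|\hat u_n-u\|^2$. Assumption 1 also gives $\mathcal E_n\ge c$ whenever $\|\hat u_n-u\|>1$.

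For (a), Corollary 1 gives the lower bound, and Theorem 2(b) gives the upper bound $(CL^{12}/n)^r+CL^{10d}n^{-k/2}$. For passive learning, use Theorem 2(a) with $\Gamma\ge n$ and $\epsilon^2=C_rL/n$.

For (b), the lower bound follows from Theorem 1 with $\eta=1/12$ and $\epsilon=1$. If $s=\lceil CL\rceil$ with $C$ large, Theorem 2(a) gives $\langle\hat w_n,u\rangle\ge\beta/2$ with probability at least $1-1/n$. On this event and $\mathcal G$, (4) gives $\mathcal E_n\le CL^{10}/n$. ∎

## Appendix C. Proofs for the Fixed-Confidence Setting

### C.1 Proof of Proposition 2

With $t_0$ as in Section B.2, write
$$\Lambda_n(w_*)=\Lambda_{t_0}(w_*)+\sum_{t_0<t\le n}\big(f_t(w_*)-f_t(\hat w_{t-1})\big)+\sum_{t_0<t\le n}f_t(\hat w_{t-1}).$$
Each of the following bounds holds with $\overline{\mathbb P}_\beta$-probability tending to one.

For the first term, apply Proposition 1 with budget $t_0$ and the same $s$ and $N$. It gives $\sum_{t\le t_0}a_t^2\le C(\ell+s)$. Since $f_t(w_*)\le\xi_ta_t+a_t^2$, (1) yields $\Lambda_{t_0}(w_*)\le C(\ell+s)$.

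The second term is at most $\frac k2L+C\ell$ by (11).

For the third, (2), (3), and $n^3/N^2\le L^{-9}$ give $\sum_{t>t_0}\hat a_t^2\le CL^{-7}$ and $\sum_ta_t^2\le CL^6$. Since $f_t(\hat w_{t-1})\le\xi_t\hat a_t+|a_t\hat a_t|$, (1) and the Cauchy–Schwarz inequality bound this term by $\ell+C$.

Hence, with probability tending to one, $A_n(u)$ holds and $e^{\Lambda_n(w_*)}\le n^{k/2}L^Ce^{Cs}$. A change of measure gives
$$\overline{\mathbb P}_\beta(\mathcal A)\le o(1)+n^{k/2}L^Ce^{Cs}\,\mathbb E_0\Big[\mathbf 1_{\mathcal A}\int\mathbf 1_{A_n(u)}\,\sigma(du)\Big].$$
By (5), the integral cancels the factor $n^{k/2}$ at the cost of a power of $L$. ∎

### C.2 Proof of Theorem 3

Let $n$ be the integer part of the minimum in the theorem. Then $n\to\infty$, $n^3/N^2\le L^{-9}$, and eventually $s\le4L^2$. Thus Proposition 2 applies.

For fixed $n$, we have $e^{\Lambda_n(\beta'u)}\to1$ uniformly as $\beta'\to0$. Average the correctness condition at signal strength $\beta'$ over $u$, restrict it to $\{\tau\le n\}$, and let $\beta'\to0$. This gives
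$$q_\epsilon\,\mathbb P_0(\tau\le n)\le\delta,$$
where $q_\epsilon=\sigma\{u:\|v-u\|>\epsilon\}>0$ is the same for every unit vector $v$. Since $L\le\delta^{-c}$ and $e^s\le\delta^{-c}$, Proposition 2 yields
$$\overline{\mathbb P}_\beta(\tau\le n)\le q_\epsilon^{-1}\delta^{1-2Cc}+o(1).$$
This tends to zero when $c<1/(2C)$. ∎

### C.3 Proof of Theorem 4

**Step 1. Correctness.** Suppose that $W_t\ge\log(1/\delta)$, which forces $b=\|\hat w_t\|>0$. On the ball $\|w-\hat w_t\|\le\epsilon b/2$, we have $\|w\|\le2b$ and $-\nabla^2F_t\succeq\operatorname{sech}^2(2b)G_t$. On its boundary, the definition of $W_t$ therefore gives
$$\Lambda_t(w)\le R_t-\tfrac12\log\det(G_t/\lambda)-\log(1/\delta).$$
The right side is less than $R_t\le\Lambda_t(\hat w_t)$. By concavity, the same bound holds outside the ball.

If $\|\hat u_t-u\|>\epsilon$, then $w_*$ lies outside the ball, and Lemma 2 gives $Z_te^{-\Lambda_t(w_*)}\ge1/\delta$. By Ville's inequality, this ever occurs with probability at most $\delta$.

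**Step 2. Stopping.** Put $\Gamma_t=\min\{s,t\}+t^3/N^2$. Since $\Gamma_t\le2t$, taking $C_\epsilon$ large ensures that $t$ is large. Apply (6) and Theorem 2(a) with budget $t$. Outside an event of probability $Ct^{d/2}e^{-c\Gamma_t}$, we have $\gamma_1(G_t)\ge c\Gamma_t$ and $\beta/2\le\|\hat w_t\|\le3\beta/2$. It follows that
$$W_t\ge c\epsilon^2\Gamma_t-C\log t .$$
For sufficiently large $C_\epsilon$, the right side is at least $\log(1/\delta)$ and the exceptional probability is at most $\delta$. ∎

## References

- Bubeck, S., Munos, R., and Stoltz, G. (2009). Pure exploration in multi-armed bandits problems. *ALT*.
- Chen, K., Hu, I., and Ying, Z. (1999). Strong consistency of maximum quasi-likelihood estimators in generalized linear models with fixed and adaptive designs. *Annals of Statistics* 27.
- Katz, N. H. (1999). Maximal operators over arbitrary sets of directions. *Duke Mathematical Journal* 97.
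- Kim, S., Ahn, D., and Min, S. (2025). On the optimality of tracking Fisher information in adaptive testing with stochastic binary responses. arXiv:2510.07862.
- Lai, T. L., and Robbins, H. (1979). Adaptive design and stochastic approximation. *Annals of Statistics* 7.
- Lai, T. L., and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.
- Lee, Y., and Chen, Y. (2026). Statistical certification for active binary classification. arXiv:2612.12124.
- Lewis, D. D., and Gale, W. A. (1994). A sequential algorithm for training text classifiers. *SIGIR*.
- Liu, S., and Li, X. (2023). Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.
- Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.
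- Mussmann, S., and Liang, P. (2018a). On the relationship between data efficiency and error for uncertainty sampling. *ICML*.
- Mussmann, S., and Liang, P. (2018b). Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*.
- Raj, A., and Bach, F. (2022). Convergence of uncertainty sampling for active learning. *ICML*.
- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30.
- Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics* 41.
- Shayevitz, O., and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory* 57.
- Tifrea, A., Clarysse, J., and Yang, F. (2023). Margin-based sampling in high dimensions: When being active is less efficient than staying passive. *ICML*.
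- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Wu, C. F. J. (1985). Efficient sequential designs with binary data. *Journal of the American Statistical Association* 80.
- Ying, Z., and Wu, C. F. J. (1997). An asymptotic theory of sequential designs based on maximum likelihood recursions. *Statistica Sinica* 7.
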